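# ON THE OPTIMAL SOLUTION OF LINEAR SYSTEMS WITH LINEAR STRUCTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much linear structure a matrix must have before the structure shortens the approximate solution of $Ax=b$. Let $A=I-\rho B$, where $\|B\|\le 1$ and $B$ lies in a known linear space $L$ of symmetric $n\times n$ matrices. Algorithms are deterministic and may multiply $A$ by adaptively chosen vectors. They are judged by the worst case over $A$ and $b$.

For fixed $\rho<1$ and fixed accuracy, we show that dimension alone forces the Chebyshev algorithm to be optimal to within one multiplication. This holds for every $L$ whose dimension exceeds a threshold $n^{1+o(1)}$, and the exponent cannot be lowered. Two consequences follow. First, for every $L$, either $n^{o(1)}$ multiplications determine the matrix, or knowledge of $L$ saves at most one multiplication. Second, evaluating all but $n^{1+o(1)}$ of the $n(n+1)/2$ linear coordinates of a symmetric matrix before $b$ is known saves at most one multiplication. The second statement fails if the coordinates may be chosen at random.

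## 1. INTRODUCTION

The matrix of a large linear system often satisfies known linear constraints. It may have a given sparsity pattern, be block Toeplitz, or commute with a group of symmetries. We wish to know when such knowledge reduces the number of matrix-vector multiplications needed to compute an $\varepsilon$-approximation.

The question comes from three results of Traub and Woźniakowski [19].

- For Krylov information, the minimal residual algorithm is within one step of optimal on every orthogonally invariant class (Theorem 3.1 of [19]).
- For a class of tridiagonal matrices, one multiplication reveals the matrix, and this optimality is lost (Example 3.5).
- If only linear functionals independent of $b$ are allowed, then $n(n+1)/2$ of them are needed (Theorem 5.1).

The first two results leave open almost every linear space of matrices, since a single linear constraint usually destroys orthogonal invariance. The third leaves open whether functionals evaluated in advance, for instance to build a preconditioner, can shorten a subsequent iteration.

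We answer both questions for deterministic algorithms and for matrices $I-\rho B$ with $B$ symmetric and $\|B\|\le1$. Fix $\rho$ and $\varepsilon$, and let $q$ be the number of multiplications used by the Chebyshev algorithm. If $B$ ranges over *any* linear space of dimension at least
$$n\exp\big(C\sqrt{\ln n\,\ln\ln n}\big),\qquad C=C(\rho,\varepsilon),$$
then for some $b$ every algorithm needs at least $q-1$ multiplications. There are spaces of dimension $n$ for which one multiplication suffices. We also show that the tridiagonal example exhibits the only way in which a linear structure can save more than one step: the whole matrix must be recoverable from $n^{o(1)}$ multiplications.

We compare this with earlier work. Lower bounds for multiplications by arbitrary adaptively chosen vectors are due to Nemirovsky and Yudin [15], Chou [6] and Nemirovsky [14]. Randomized algorithms are treated in [3], and bounds of the optimal order have recently been obtained in [7], [17]; see also [5]. The hard instances in these papers are hidden by rotations, or drawn from rotation-invariant ensembles. Such instances are not available inside a prescribed linear space.

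For linear families of matrices, the problems studied in [1], [9] are recovery and approximation of the matrix. Kacham and Woodruff [10] bound the number of rounds of general linear measurements for several problems on unstructured matrices. Trade-offs between precomputed bits and the number of entries read are given in [8] for matrix powers. We know of no earlier lower bound of Chebyshev type that holds for all linear spaces of a given subquadratic dimension.

As in the classical bounds [15], our hard matrix acts like a path that is revealed one edge at a time. The new point is that such a path can be built inside any linear space of sufficient dimension, while the algorithm runs, with norm $1+o(1)$. The norm must be controlled this precisely, since losing a constant factor in it would change the rate of convergence.

Section 2 contains the definitions. In Section 3 we prove the main theorem, assuming a result on paths, and give examples. The result on paths is established in Section 4. Section 5 deals with information independent of $b$, and Section 6 lists open problems.

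## 2. BASIC CONCEPTS

Let $S_n$ be the space of real symmetric $n\times n$ matrices, $n\ge3$. We write $\|\cdot\|$ for the Euclidean and spectral norms. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. Let $0<\rho<1$ and $0<\varepsilon<1$. For a linear space $L\subset S_n$ put
$$F(L)=\{I-\rho B:\ B\in L,\ \|B\|\le1\}.\tag{2.1}$$
The class $F(S_n)$ is the class $F_2$ of [19]. Given a unit vector $b$, an *$\varepsilon$-approximation* is a vector $x$ with $\|Ax-b\|<\varepsilon$.

A *$k$-step algorithm* computes
$$N_k(A,b)=[\,b,Az_1,\dots,Az_k\,],\tag{2.2}$$
where $z_i$ is a function of $b,Az_1,\dots,Az_{i-1}$, and returns a function $x$ of $N_k(A,b)$. These functions are arbitrary and may depend on $L$ and $\rho$. Let
$$\operatorname{err}_k(L)=\inf\ \sup\{\|Ax-b\|:\ A\in F(L),\ \|b\|=1\},\tag{2.3}$$
where the infimum is over all $k$-step algorithms. The *optimal index* $k(L)$ is the least $k$ for which some $k$-step algorithm always finds an $\varepsilon$-approximation.

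**Remark 2.1.** An algorithm can be designed separately for each $b$. Hence a lower bound on $k(L)$ provides one vector $b$ that is hard for all algorithms. This vector must be allowed to depend on $L$, as the space $\{B:Bb=0\}$ shows. ∎

Let $T_j$ be the Chebyshev polynomial of degree $j$, and put $\mu_j=T_j(1/\rho)$. Define the polynomial $P_k$ of degree $k$ by
$$1-(1-\rho y)P_k(y)=T_{k+1}(y)/\mu_{k+1}.\tag{2.4}$$
The *Chebyshev algorithm* returns $P_k(B)b$ after $k$ steps, with residual at most $1/\mu_{k+1}$. Put
$$q=\left\lfloor \frac{\operatorname{arccosh}(1/\varepsilon)}{\operatorname{arccosh}(1/\rho)}\right\rfloor .\tag{2.5}$$
Then $\mu_q\le1/\varepsilon<\mu_{q+1}$, so $k(L)\le q$ for every $L$. To avoid trivialities we assume $q\ge2$.

A *path matrix* is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,m$, with zero diagonal, whose entries $a_j=J_{j-1,j}$ satisfy
$$a_j^2=p_{j-1}(1-p_j)\quad\text{for some }p_0,\dots,p_m\in[0,1].$$
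For real $y,y'$ we then have
$$2|a_j\,y\,y'|\le p_{j-1}y^2+(1-p_j)y'^2 ,\tag{2.6}$$
and therefore $\|J\|\le1$.

## 3. OPTIMALITY OF THE CHEBYSHEV ALGORITHM

Our main theorem assumes nothing about $L$ except its dimension.

**Theorem 3.1.** *There is an absolute constant $c\ge1$ with the following property. Let $k\ge0$, $0<\theta\le1/2$ and $\Lambda=(k+2)\ln n/(1-\rho)$. If*
$$\dim L\ge n^{1+\theta}\Lambda^{c/\theta},\tag{3.1}$$
*then*
$$\frac1{T_{k+2}(1/\rho)}<\operatorname{err}_k(L)\le\frac1{T_{k+1}(1/\rho)}.\tag{3.2}$$

We need two lemmas. The first, proved in Section 4, says that $L$ contains a path whose later edges can be made to satisfy constraints imposed along the way.

**Lemma 3.1.** *For every $c_0\ge1$ there is a $c\ge1$ for which the following holds. Let $m\ge2$, $\Lambda\ge m\ln n$, $0<\theta\le1/2$ and $\delta=\Lambda^{-c_0}$, and assume (3.1). Then there exist*

- *independent random variables $\xi_0,\dots,\xi_m$, each with finitely many values,*
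- *unit vectors $u_j=u_j(\xi_j)\in\mathbb R^n$, and*
- *matrices $B_j(L';\xi_{j-1},\xi_j)\in L'$, defined for $1\le j\le m$ and all subspaces $L'\subset L$,*

*with this property. For each $j$, let $L_j$ be a subspace of codimension at most $2mn$ in $L$ that depends only on $\xi_0,\dots,\xi_{j-2}$. Put $B_j=B_j(L_j;\xi_{j-1},\xi_j)$ and $U=[u_0,\dots,u_m]$. Then there is an outcome for which every path matrix $J$ satisfies*
$$\|U^TU-I\|\le\delta,\qquad \Big\|\sum_j a_jB_j\Big\|\le1+\delta,\qquad \Big\|\sum_j a_jB_jU-UJ\Big\|\le\delta.\tag{3.3}$$

The second lemma supplies the weights of the path.

**Lemma 3.2.** *Let $m\ge2$. There are a path matrix $J$ and unit vectors $t,\beta\in\mathbb R^{m+1}$ such that $\beta$ is supported on the coordinates $0$ and $1$, the vector $(I-\rho J)t$ is supported on the coordinate $m$, and*
$$\mu_{m-1}\,(t,\beta)\ge\frac{\mu_{m-1}}{\mu_m}+\frac{(1-\rho)^2}{14}.\tag{3.4}$$

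**Proof.** Write $1/\rho=\cosh\omega$ with $\omega>0$. Let $\mathrm{sh}_d,\mathrm{ch}_d,\mathrm{th}_d$ be the hyperbolic sine, cosine and tangent of $d\omega$. Relabel coordinate $j$ as $d=m+1-j$. Put
$$w_d=\mathrm{th}_d\,\mathrm{th}_{d+1}\ \ (0\le d<m),\qquad w_m=\mathrm{th}_m/\mathrm{th}_1,\qquad w_{m+1}=0,$$
and $\pi_d=w_{d-1}+w_d$. Let the entry of $J$ between $d$ and $d+1$ be $w_d/\sqrt{\pi_d\pi_{d+1}}$. This is a path matrix, with $p_j=w_{d-1}/\pi_d$.

Let $t$ be proportional to $(\sqrt{\pi_d}\,f_d)$, where $f_d=1/\mathrm{sh}_d$ for $d\le m$ and $f_{m+1}=\rho f_m$. The condition on $(I-\rho J)t$ reads
$$w_{d-1}f_{d-1}+w_df_{d+1}=\mathrm{ch}_1\,\pi_df_d,\qquad 2\le d\le m+1.$$
For $d<m$ both sides equal $2\,\mathrm{ch}_1\mathrm{sh}_d/(\mathrm{ch}_{d-1}\mathrm{ch}_{d+1})$. For $d=m$ the equation follows from
$$w_{m-1}(f_{m-1}-\mathrm{ch}_1f_m)=\mathrm{sh}_1/\mathrm{ch}_m=w_m(\mathrm{ch}_1f_m-f_{m+1}).$$
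For $d=m+1$ it is the definition of $f_{m+1}$.

For $d<m$ we have
$$\pi_df_d^2=\frac{2}{\mathrm{ch}_{d-1}\mathrm{ch}_{d+1}}=\frac{\rho^2(\mathrm{th}_{d+1}-\mathrm{th}_{d-1})}{\mathrm{th}_1}.$$
These terms sum to at most $2\rho^2w_m$. The two terms with $d\ge m$ sum to at least $(1+\rho^2)w_m/\mathrm{sh}_m^2$.

Let $\beta$ be the normalized projection of $t$ on these two coordinates, and put $y=\mu_m(t,\beta)$. Since $\mu_m=\mathrm{ch}_m$ and $\mathrm{th}_m^2\ge1-\rho^2$,
$$y^{-2}\le\frac{1}{\mathrm{ch}_m^2}\Big(1+\frac{2\rho^2\mathrm{sh}_m^2}{1+\rho^2}\Big)=1-\mathrm{th}_m^2\,\frac{1-\rho^2}{1+\rho^2}\le1-\frac{(1-\rho^2)^2}{1+\rho^2}\le3\rho^2.$$
Thus $\rho y\ge1/\sqrt3$ and $y-1\ge y(1-y^{-2})/2\ge y(1-\rho)^2/4$. The Chebyshev recurrence gives $\mu_{m-1}/\mu_m\ge\rho/2$. Hence $(y-1)\mu_{m-1}/\mu_m\ge(1-\rho)^2/(8\sqrt3)$, which implies (3.4). ∎

**Proof of Theorem 3.1.** The upper bound follows from (2.4). For the lower bound, fix a $k$-step algorithm and put $m=k+2$. Take $J,t,\beta$ from Lemma 3.2. Apply Lemma 3.1 with an absolute constant $c_0$ to be chosen below.

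Let $b=U\beta/\|U\beta\|$, or $b=u_0$ if $U\beta=0$. This vector depends only on $\xi_0,\xi_1$. Write
$$H_j=(1+\delta)^{-1}(a_1B_1+\dots+a_jB_j).$$
Set $L_1=L_2=L$ and $y_1=b$. For $i=1,\dots,k$, let $z_i$ be the vector chosen by the algorithm from $b$ and the answers $(I-\rho H_{l+1})z_l$, $l<i$. Then set
$$L_{i+2}=\{X\in L_{i+1}:Xz_i=Xy_i=0\},\qquad y_{i+1}=H_{i+1}y_i.$$
By induction, $z_i$, $y_i$ and $L_{i+2}$ depend only on $\xi_0,\dots,\xi_i$. The codimensions are at most $2kn$. We may therefore fix an outcome satisfying (3.3).

Define
$$H_\pm=H_{m-1}\pm(1+\delta)^{-1}a_mB_m,\qquad A_\pm=I-\rho H_\pm.$$
Changing the sign of $a_m$ gives another path matrix, so both $A_+$ and $A_-$ belong to $F(L)$. The matrix $B_j$ annihilates $z_i$ and $y_i$ whenever $j\ge i+2$. Hence the answers above are correct for both matrices, and the algorithm returns the same $x$ for both. Moreover $H_\pm^ib=y_{i+1}$ for $i\le k$, so $x^{\rm ch}=P_k(H_\pm)b$ does not depend on the sign. With $x'=\mu_{k+1}(x-x^{\rm ch})$, equation (2.4) gives
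$$r_\pm:=\mu_{k+1}(b-A_\pm x)=T_{k+1}(H_\pm)b-A_\pm x'.\tag{3.5}$$
This identity is exact. For that reason $\delta$ need not be small compared with $1/\mu_{k+1}$.

Let $J_\pm$ and $t_\pm$ be obtained from $J$ and $t$ by multiplying $a_m$ and $t_m$ by $\pm1$. By Lemma 3.2,
$$(I-\rho J_+)t_++(I-\rho J_-)t_-=0.\tag{3.6}$$
The coordinate $m$ of $P_k(J_\pm)\beta$ is zero, so (2.4) also gives
$$(t_\pm,T_{k+1}(J_\pm)\beta)=\mu_{k+1}(t,\beta).\tag{3.7}$$

We transfer these identities to $\mathbb R^n$. Put $\Omega_i=T_i(H_\pm)U-UT_i(J_\pm)$. Then $\Omega_0=0$, $\|\Omega_1\|\le3\delta$, and
$$\Omega_{i+1}=2H_\pm\Omega_i-\Omega_{i-1}+2\Omega_1T_i(J_\pm).$$
The Chebyshev polynomial of the second kind of degree $l$ is bounded by $l+1$ on $[-1,1]$. Solving the recurrence therefore gives $\|\Omega_i\|\le3i^2\delta$. Also $\|b-U\beta\|\le\delta$. By (3.6) and (3.7),
$$\|A_+Ut_++A_-Ut_-\|=O(\delta),\qquad (Ut_\pm,T_{k+1}(H_\pm)b)=\mu_{k+1}(t,\beta)+O(m^2\delta),$$
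with absolute constants.

Let $r=\max\|r_\pm\|$, and suppose that $r\le1$. Then $\|x'\|\le2/(1-\rho)$ by (3.5). Take the inner product of (3.5) with $Ut_\pm$ and average over the two signs. We obtain
$$r\ge\mu_{k+1}(t,\beta)-O\big(m^2\delta/(1-\rho)\big).$$
Since $\Lambda\ge m/(1-\rho)\ge2$, an absolute choice of $c_0$ makes the last term at most $(1-\rho)^2/28$. By (3.4), in all cases
$$r\ge\min\Big\{1,\ \frac{\mu_{k+1}}{\mu_{k+2}}+\frac{(1-\rho)^2}{28}\Big\}.$$
The right side does not depend on the algorithm. Division by $\mu_{k+1}$ proves (3.2). ∎

**Remark 3.1.** The proof uses only that a step evaluates at most $n$ linear functionals of $A$. Theorem 3.1 therefore remains true if each step may evaluate any $n$ linear functionals, chosen from $b$ and the results of earlier steps. ∎

We now restate the theorem in terms of the index. Define
$$K=\min_{0<\theta\le1/2}n^\theta\Lambda^{c/\theta},\qquad\text{where }\Lambda=\frac{q\ln n}{1-\rho}.\tag{3.8}$$
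The choice $\theta=\min\{1/2,\sqrt{c\ln\Lambda/\ln n}\}$ gives
$$K\le\max\big\{\Lambda^{4c},\ \exp\big(2\sqrt{c\ln n\,\ln\Lambda}\big)\big\}.$$
Thus $K=n^{o(1)}$ whenever $q$ and $1/(1-\rho)$ are $n^{o(1)}$. This covers fixed $\rho$ with $\varepsilon$ fixed or polynomially small in $n$. Taking $k=q-2$ in Theorem 3.1 and using $1/\mu_q\ge\varepsilon$, we obtain the following.

**Corollary 3.1.** *If $\dim L\ge Kn$, then $q-1\le k(L)\le q$.*

The next theorem has no assumption on $L$ at all.

**Theorem 3.2.** *For every linear space $L\subset S_n$, at least one of the following holds.*

(i) *There are at most $\lceil2(K+1)\ln n\rceil$ fixed vectors whose products with $A$ determine every $A\in F(L)$.*

(ii) $k(L)\ge q-1$.

**Proof.** We use a maximal rank argument familiar from the theory of locally linearly dependent operators; see [4]. Put $L^0=L$. Given $L^{j-1}$, choose $z_j$ so that $W_j=L^{j-1}z_j$ has the largest possible dimension $w_j$. Put
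$$L^j=\{X\in L^{j-1}:Xz_j=0\},\qquad d_j=\dim L^j=d_{j-1}-w_j.$$

We claim that every $X\in L^j$ has range in $W_j$. Suppose $Xy\notin W_j$. Take $X_1,\dots,X_{w_j}\in L^{j-1}$ such that the vectors $X_iz_j$ form a basis of $W_j$. For small $s\ne0$, the vectors $X_i(z_j+sy)$ and $X(z_j+sy)=sXy$ are linearly independent. This contradicts the choice of $z_j$. Since $X$ is symmetric, it also vanishes on $W_j^\perp$.

Suppose that $d_j>0$ and $d_j\ge Kw_j$ for some $j$. Since $d_j\le w_j(w_j+1)/2$ and $K\ge2$, we have $w_j\ge3$. The number (3.8) increases with $n$, so Corollary 3.1 applies to $L^j$ as a space of matrices on $W_j$. For $b\in W_j$, an algorithm for $F(L)$ yields an algorithm for this smaller problem by projecting its queries and its result on $W_j$. Hence (ii) holds.

Otherwise $d_j\le d_{j-1}K/(K+1)$ for all $j$. Since $d_0<n^2$, we get $d_j=0$ for $j\ge2(K+1)\ln n$. This is (i). ∎

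**Example 3.1 SPARSITY PATTERNS**

Let $L$ consist of the symmetric matrices supported on the edges of a graph with $n$ vertices. If the graph has at least $Kn$ edges, then $k(L)\ge q-1$, however the edges are arranged. The tridiagonal matrices of [19] have $n-1$ edges and fall under case (i) of Theorem 3.2. ∎

**Example 3.2 BLOCK TOEPLITZ MATRICES**

Let $r$ divide $n$. The symmetric block Toeplitz matrices with $r\times r$ blocks form a space of dimension $nr-r(r-1)/2\ge nr/2$. If $r\ge2K$, this structure saves at most one step.

On the other hand, the first $r$ columns determine the matrix, so $k(L)\le r$. For $r=1$ we have $\dim L=n$ and $k(L)\le1$. Thus, for fixed $\rho$ and $\varepsilon$ with $q\ge3$, the exponent in the threshold $Kn=n^{1+o(1)}$ is best possible. ∎

**Example 3.3 BOUNDED CONDITION NUMBER**

Let $I\in L$ and $M>1$. Consider the positive definite matrices in $L$ with condition number at most $M$. This class contains $F(L)$ with $\rho=(M-1)/(M+1)$. By the usual Chebyshev estimate, the minimal residual algorithm needs at most $q+1$ steps on it. If $\dim L\ge Kn$, it is therefore within two steps of optimal, although it uses neither $L$ nor $M$. ∎

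## 4. PATHS IN A LINEAR SPACE

In this section we prove Lemma 3.1. For $L=S_n$, the natural edge joining orthogonal unit vectors $u$ and $v$ is $uv^T+vu^T$. A general space may contain no matrix of low rank. We replace this edge by a bilinear function of two random vectors with values in $L$. We then show that each edge acts essentially between two subspaces attached to its endpoints, and that the subspaces at different vertices are almost orthogonal.

Put $D=\dim L$. Let $0<\lambda\le1/2$ be a parameter, to be fixed at the end, and put
$$\tau=n^\theta\lambda^{-24/\theta},\qquad D'=D+\tau n.$$
Each of $\tau^{-\theta/8}$, $\tau^{-1/4}$ and $(n^\theta/\tau)^{1/2}$ is at most $\lambda^3$.

### Notation and tools

For a tuple $X=(X_1,\dots,X_D)$ of matrices of equal size, define
$$\operatorname{row}(X)=\Big\|\sum X_iX_i^T\Big\|^{1/2},\quad \operatorname{col}(X)=\Big\|\sum X_i^TX_i\Big\|^{1/2},\quad \operatorname{fr}(X)=\max_{\|x\|=1}\Big\|\sum x_iX_i\Big\|_F.$$
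Transposition and multiplication by a matrix act on a tuple term by term. The letter $Q$ always denotes an orthogonal projection in $\mathbb R^D$. Put $X\otimes_QY=\sum_{i,j}Q_{ij}X_i\otimes Y_j$. This matrix is the product of a block row, $Q\otimes I$ and a block column, with $X$ and $Y$ in either order. Hence
$$\|X\otimes_QY\|\le\min\{\operatorname{row}(X)\operatorname{col}(Y),\ \operatorname{col}(X)\operatorname{row}(Y)\}.\tag{4.1}$$

For a random matrix $Z$ and a number $a$, we write $Z\prec a$ if
$$(\mathbb E\|Z\|^p)^{1/p}\le\Lambda^{c(p)}a\quad\text{for every }p\ge1,$$
where $c(p)$ depends only on $p$. Such bounds may be multiplied, by Hölder's inequality, and $\Lambda^{O(1)}$ of them may be added.

A *sign vector* has independent uniform $\pm1$ coordinates in some fixed orthonormal basis. Let $Z(\xi)$ be a $d_1\times d_2$ matrix that is linear in a sign vector $\xi$. We use two standard inequalities. The first is the matrix Rademacher inequality [20, Theorem 4.1.1]:
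$$\Pr(\|Z\|\ge y)\le(d_1+d_2)e^{-y^2/2\sigma^2},\qquad\sigma^2=\max\{\|\mathbb EZZ^T\|,\|\mathbb EZ^TZ\|\}.\tag{4.2}$$
All our matrices have $d_1,d_2\le n^4$, so (4.2) gives $Z\prec\sigma$. When it is applied conditionally, $\sigma$ is random, and $\sigma\prec a$ implies $Z\prec a$.

The second is decoupling [21, Section 6.1]. If $\tilde\xi$ is an independent copy of $\xi$, then
$$\mathbb E\|Z^TZ-\mathbb EZ^TZ\|^p\le4^p\,\mathbb E\|Z(\xi)^TZ(\tilde\xi)\|^p.\tag{4.3}$$

For $G=X\otimes_Q(\xi^TY)$, direct computation gives
$$\mathbb EG^TG=(X\otimes_QY)^T(X\otimes_QY),\qquad\|\mathbb EGG^T\|\le\operatorname{row}(X)^2\operatorname{fr}(Y)^2.\tag{4.4}$$
Therefore
$$G\prec\|X\otimes_QY\|+\operatorname{row}(X)\operatorname{fr}(Y).\tag{4.5}$$

### The choice of a basis

The next lemma is a regularized, two-sided form of Lewis's change of density [11]. For noncommutative versions of Lewis's lemma, see [18], [13].

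**Lemma 4.1.** *There are a basis $E=(E_1,\dots,E_D)$ of $L$ and positive definite matrices $\Gamma,\Delta$ such that the matrices $V_i=\Gamma^{\theta/2}E_i\Delta^{(1-\theta)/2}$ are orthonormal and*
$$\sum V_iV_i^T+\tau I=\Gamma,\qquad\sum V_i^TV_i+\tau I=\Delta.\tag{4.6}$$

**Proof.** Take any basis $(X_i)$ of $L$. Over positive definite $P$ and $R$, maximize
$$\ln\det[\operatorname{tr}(X_iPX_jR)]_{i,j}+\tau\ln\det P+\tau\ln\det R-(1-\theta)\operatorname{tr}P^{1/(1-\theta)}-\theta\operatorname{tr}R^{1/\theta}.$$
The first term is at most a constant plus $D\ln\|P\|+D\ln\|R\|$. Thus the function tends to $-\infty$ when an eigenvalue of $P$ or $R$ tends to $0$ or $\infty$, and the maximum is attained.

At a maximum, let $E$ be orthonormal for the inner product $\operatorname{tr}(XPX'R)$ on $L$. The derivatives in $P$ and $R$ vanish, so
$$\sum E_iRE_i+\tau P^{-1}=P^{\theta/(1-\theta)},\qquad\sum E_iPE_i+\tau R^{-1}=R^{(1-\theta)/\theta}.$$
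Multiply the first equation on both sides by $P^{1/2}$, and the second by $R^{1/2}$. This gives (4.6) with $\Delta=P^{1/(1-\theta)}$ and $\Gamma=R^{1/\theta}$. ∎

By (4.6), $\operatorname{tr}\Gamma=\operatorname{tr}\Delta=D'$. By Bessel's inequality, $\sum_i\|V_ix\|^2\le n\|x\|^2$, and the same holds for $V^T$. Hence the eigenvalues of $\Gamma$ and $\Delta$ lie in $[\tau,\tau+n]\subset[\tau,n\tau]$.

We pair $E$ with a second tuple $C$:
$$E=\Gamma^{-\theta/2}V\Delta^{-(1-\theta)/2},\qquad C=\Gamma^{-(1-\theta)/2}V\Delta^{-\theta/2}.$$
The $E_i$ are symmetric, so $\operatorname{row}(E)^2=\operatorname{col}(E)^2\le\tau^{-\theta}\|\Delta\|^\theta\le n^\theta$. Also $\operatorname{fr}(C)^2\le1/\tau$. Thus
$$\operatorname{row}(E)\operatorname{fr}(C)=\operatorname{col}(E)\operatorname{fr}(C)\le\lambda^3.\tag{4.7}$$

We also have
$$\|E\otimes_QC^T\|=\|E\otimes_QC\|\le1.\tag{4.8}$$
The equality holds because the two matrices are transposes of each other. For the inequality we interpolate between row and column norms, as in [16]. Consider the bounded analytic function
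$$z\mapsto\big(\Gamma^{-z/2}V\Delta^{-(1-z)/2}\big)\otimes_Q\big(\Gamma^{-(1-z)/2}V\Delta^{-z/2}\big),\qquad0\le\operatorname{Re}z\le1.$$
The imaginary part of $z$ contributes only unitary factors on the left and right. By (4.6), $\operatorname{row}(\Gamma^{-1/2}V)\le1$ and $\operatorname{col}(V\Delta^{-1/2})\le1$. So (4.1) bounds the norm by one on both boundary lines. The three lines theorem at $z=\theta$ gives (4.8).

### The edges

Let $g$ be a sign vector in an eigenbasis of $\Delta$, and let $h$ be an independent sign vector in an eigenbasis of $\Gamma$. We call these the two *types* of sign vector. Define
$$u(g)=(\Delta/D')^{1/2}g,\qquad u(h)=(\Gamma/D')^{1/2}h,\qquad B(Q;g,h)=\sum_{i,j}Q_{ij}\,(h^TC_jg)\,E_i.$$
Both $u(g)$ and $u(h)$ are unit vectors. Identify $L$ with $\mathbb R^D$ through the basis $E$. If $Q$ is the projection on a subspace $L'$, then $B(Q;g,h)\in L'$.

Put $G(Q;h)=E\otimes_Q(h^TC)$ and $G(Q;g)=E\otimes_Q(g^TC^T)$. Then
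$$B=G(Q;h)(I\otimes g)=G(Q;g)(I\otimes h).$$
For $\xi=g$ or $\xi=h$, it follows that
$$\mathbb E[B^2\mid\xi]=G(Q;\xi)G(Q;\xi)^T.\tag{4.9}$$
From (4.2), (4.4), (4.5) and (4.7)–(4.9) we obtain
$$G(Q;\xi)\prec1,\qquad B\prec1,\qquad\|\mathbb EB^2\|\le\lambda^6.\tag{4.10}$$

The following lemma is the central estimate. The algorithm will influence $Q'$, so it is essential that $Q'$ may depend on $\xi$. The use of $\operatorname{fr}$ to control products is in the spirit of the intrinsic freeness estimates of [2].

**Lemma 4.2.** *Let $\xi,\xi'$ be independent sign vectors, each of either type. Let $Q$ be fixed, and let $Q'$ be any function of $\xi$. Then*
$$G(Q;\xi)^TG(Q';\xi')\prec\lambda^3.$$

**Proof.** Divide the spectra of $\Gamma$ and $\Delta$ into the intervals $[2^l\tau,2^{l+1}\tau)$. Multiply $E$ and $C$ by the corresponding spectral projections of $\Gamma$ on the left and of $\Delta$ on the right. Each tuple becomes a sum of $O(\ln^2n)$ pieces.

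Let $X$ be the piece of $E$ for the intervals $[\gamma,2\gamma)$ of $\Gamma$ and $[s,2s)$ of $\Delta$, and put $x=\gamma/s$. By (4.6),
$$\operatorname{row}(X)^2\le2x^{1-\theta},\qquad\operatorname{col}(X)^2\le2x^{-\theta},\qquad\operatorname{fr}(X)^2\le\gamma^{-\theta}s^{\theta-1}\le\tau^{-1}\min\{x^{1-\theta},x^{-\theta}\}.$$
In the same way, a piece $Y$ of $C$ with ratio $y$ satisfies
$$\operatorname{row}(Y)^2\le2y^{\theta},\qquad\operatorname{col}(Y)^2\le2y^{\theta-1},\qquad\operatorname{fr}(Y)^2\le\tau^{-1}\min\{y^{\theta},y^{\theta-1}\}.$$
The two products in (4.1) are thus at most $2(x/y)^{(1-\theta)/2}$ and $2(x/y)^{-\theta/2}$. Their minimum is at most $2$.

Call the pair $(X,Y)$ *balanced* if $\tau^{-1/4}\le x/y\le\tau^{1/4}$. If the pair is not balanced, that minimum is at most $2\tau^{-\theta/8}\le2\lambda^3$. If it is balanced, then
$$\operatorname{col}(X)\operatorname{row}(Y)\le2\tau^{1/8},\qquad\operatorname{row}(X)\operatorname{fr}(Y)\le2\tau^{-3/8},\qquad\operatorname{fr}(X)\operatorname{row}(Y)\le2\tau^{-3/8}.\tag{4.11}$$
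For every pair, (4.7) gives $\operatorname{row}(X)\operatorname{fr}(Y)\le\lambda^3$. All these conclusions hold also for the pair $(X^T,Y^T)$. Since $E=E^T$, the transposed pairs decompose $G(Q;g)$, just as the original pairs decompose $G(Q;h)$.

It therefore suffices to bound $G_1^TG_2$, where
$$G_1=X\otimes_Q(\xi^TY),\qquad G_2=X'\otimes_{Q'}(\xi'^TY')$$
come from two such pairs. By (4.5), used conditionally on $\xi$ for $G_2$, each factor is $\prec1$. It is $\prec\lambda^3$ if its pair is not balanced. So assume that both pairs satisfy (4.11).

Given $\xi$, apply (4.5) and (4.1) to $G_1^TG_2=(G_1^TX')\otimes_{Q'}(\xi'^TY')$. The resulting bound is
$$\operatorname{col}(G_1^TX')\operatorname{row}(Y')+\|G_1\|\operatorname{row}(X')\operatorname{fr}(Y').\tag{4.12}$$
It does not involve $Q'$, and its second term is $\prec\lambda^3$.

In the first term, $\operatorname{col}(G_1^TX')=\|Z\|$, where
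$$Z=[\,X_1'^TG_1,\ \dots,\ X_D'^TG_1\,]$$
is linear in $\xi$. By (4.4),
$$\|\mathbb EZZ^T\|^{1/2}\le\operatorname{row}(X)\operatorname{fr}(Y)\operatorname{col}(X').$$
To bound $\mathbb EZ^TZ$, regard a vector $w$ in the domain of $Z$ as a tuple of $n\times n$ matrices $W_l$. Then $Zw=\sum_{l,i,j}Q_{ij}X_l'^TX_iW_lY_j^T\xi$. With $e_a$ denoting the coordinate vectors,
$$\begin{aligned}
\mathbb E\|Zw\|^2&\le\operatorname{row}(Y)^2\sum_i\Big\|\sum_lX_l'^TX_iW_l\Big\|_F^2\\
&=\operatorname{row}(Y)^2\sum_{a,a'}\sum_i\Big\langle X_i,\ \sum_l(X_l'e_a)(W_le_{a'})^T\Big\rangle^2\\
&\le\operatorname{row}(Y)^2\operatorname{fr}(X)^2\sum_{a,a'}\Big\|\sum_l(X_l'e_a)(W_le_{a'})^T\Big\|_F^2\\
&=\operatorname{row}(Y)^2\operatorname{fr}(X)^2\sum_{a',a''}\Big\|\sum_l(W_l)_{a''a'}X_l'\Big\|_F^2\\
&\le\operatorname{row}(Y)^2\operatorname{fr}(X)^2\operatorname{fr}(X')^2\|w\|^2.
\end{aligned}$$
By (4.2) and (4.11), the first term of (4.12) is
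$$\prec\operatorname{row}(X)\operatorname{fr}(Y)\cdot\operatorname{col}(X')\operatorname{row}(Y')+\operatorname{fr}(X)\operatorname{row}(Y)\cdot\operatorname{fr}(X')\operatorname{row}(Y')\le8\tau^{-1/4}\le8\lambda^3.\qquad∎$$

Let $\Pi(Q;\xi)$ be the spectral projection of $G(Q;\xi)G(Q;\xi)^T$ for the eigenvalues greater than $\lambda^2$. It can be written as $MG(Q;\xi)^T$ with $\|M\|\le1/\lambda$. Under the assumptions of Lemma 4.2 we therefore have
$$\Pi(Q;\xi)\,\Pi(Q';\xi')\prec\lambda.\tag{4.13}$$

**Lemma 4.3.** *Fix $Q$, and write $B=B(Q;g,h)$, $\Pi_g=\Pi(Q;g)$ and $\Pi_h=\Pi(Q;h)$. There is a nonnegative random number $\zeta\prec\lambda$ such that*
$$|x^TBx|\le2\|\Pi_gx\|\,\|\Pi_hx\|+\zeta\|x\|^2\qquad\text{for all }x.\tag{4.14}$$
*Moreover, both $\mathbb E\|Bu(g)-u(h)\|^2$ and $\mathbb E\|Bu(h)-u(g)\|^2$ are at most*
$$2(1-\operatorname{tr}Q/D')+\Lambda^{O(1)}\lambda.\tag{4.15}$$

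**Proof.** Write $Z\approx Z'$ if $Z-Z'\prec\lambda$. Condition on $h$ or on $g$, and use (4.2) and (4.9). This gives
$$(I-\Pi_h)B(I-\Pi_h)\approx0,\qquad(I-\Pi_g)B(I-\Pi_g)\approx0.$$
Since $\Pi_g\Pi_h\approx0$ and $B\prec1$, the second relation yields
$$B\Pi_h\approx B(I-\Pi_g)\Pi_h\approx\Pi_gB(I-\Pi_g)\Pi_h\approx\Pi_gB\Pi_h.\tag{4.16}$$
In particular $\Pi_hB\Pi_h\approx0$. The first relation now gives
$$B\approx\Pi_gB\Pi_h+\Pi_hB\Pi_g.\tag{4.17}$$

We next bound $\|B\Pi_h\|$ with constant one. Put $G=G(Q;h)$. By (4.3) and Lemma 4.2, $G^TG\approx\mathbb EG^TG$. The latter has norm at most one, by (4.4) and (4.8).

Let $\tilde g$ be an independent copy of $g$, and put $\tilde B=B(Q;\tilde g,h)$. By (4.16) and (4.13),
$$(B\Pi_h)^T\tilde B\Pi_h\approx\Pi_hB\,\Pi_g\Pi_{\tilde g}\,\tilde B\Pi_h\approx0.$$
Apply (4.3) to $B\Pi_h$, conditionally on $h$. By (4.9) we get $\Pi_hB^2\Pi_h\approx\Pi_hGG^T\Pi_h$. Hence $\|B\Pi_h\|\le1+\zeta'$ with $\zeta'\prec\lambda$. Together with (4.17), this proves (4.14).

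From (4.14),
$$\|B\|\le\|\Pi_g+\Pi_h\|+\zeta\le1+\|\Pi_g\Pi_h\|+\zeta.$$
So $\mathbb E\|B\|^2\le1+\Lambda^{O(1)}\lambda$. Finally, $\langle C_j,\Gamma^{1/2}E_i\Delta^{1/2}\rangle=\langle V_j,V_i\rangle$, and therefore
$$\mathbb E\,u(h)^TBu(g)=\operatorname{tr}Q/D'.$$
Expanding the two squared norms gives (4.15). ∎

### Proof of Lemma 3.1

Let $\xi_0,\dots,\xi_m$ be independent sign vectors of alternating types, and put $u_j=u(\xi_j)$. Define $B_j(L';\xi_{j-1},\xi_j)=B(Q;g,h)$, where $Q$ is the projection on $L'$ and $\{g,h\}=\{\xi_{j-1},\xi_j\}$. Assume for the moment that
$$D\ge(\tau+2m)n/\lambda.\tag{4.18}$$
Let $Q_j$ be the projection on $L_j$. Then $1-\operatorname{tr}Q_j/D'\le\lambda$. Since $Q_j$ depends only on $\xi_0,\dots,\xi_{j-2}$, Lemma 4.3 and (4.10) apply conditionally to every $B_j$.

Put $\Pi_j^-=\Pi(Q_j;\xi_{j-1})$ and $\Pi_j^+=\Pi(Q_j;\xi_j)$, with $\Pi_0^+=\Pi_{m+1}^-=0$. The projections at vertex $s$ are $\Pi_s^+$ and $\Pi_{s+1}^-$. Let $s<s'$, and condition on all variables except $\xi_s$ and $\xi_{s'}$. The projections $Q_j$ used at $s$ are then fixed, and those used at $s'$ are functions of $\xi_s$. By (4.13), the product of a projection at $s$ and a projection at $s'$ is $\prec\lambda$.

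For a path matrix $J$ put $W_s=[\sqrt{1-p_s}\,\Pi_s^+,\ \sqrt{p_s}\,\Pi_{s+1}^-]$. Then $\|W_s\|\le1$. Let $\zeta_j$ be the number in (4.14) for $B_j$. By (4.14) and (2.6),
$$\Big\|\sum_ja_jB_j\Big\|\le\Big\|\sum_sW_sW_s^T\Big\|+\sum_j\zeta_j\le1+\sum_{s\ne s'}\|W_s^TW_{s'}\|+\sum_j\zeta_j.$$
The second inequality holds because $\sum W_sW_s^T$ has the same norm as the block matrix $[W_s^TW_{s'}]$. The excess over one is bounded, uniformly in $J$, by a random number $\prec\lambda$.

By (4.15), the vectors $B_ju_{j-1}-u_j$ and $B_ju_j-u_{j-1}$ have mean square norm at most $\Lambda^{O(1)}\lambda$. For $s\notin\{j-1,j\}$, (4.10) gives $\mathbb E\|B_ju_s\|^2\le\lambda^6$. For $s\ne s'$ we have $\mathbb E(u_s,u_{s'})^2\le(n+\tau)/D'\le\lambda$.

Thus the three errors in (3.3) are bounded, for all $J$, by one random number whose expectation is at most $\Lambda^{c_1}\sqrt\lambda$. Here $c_1\ge0$ is absolute. Choose $\lambda=\Lambda^{-2(c_0+c_1)}$. Then some outcome satisfies (3.3).

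With this choice $\tau\ge2m$ and $2/\lambda\le\lambda^{-1/\theta}$. The right side of (4.18) is therefore at most $n^{1+\theta}\lambda^{-25/\theta}$. Hence (4.18) follows from (3.1) with $c=50(c_0+c_1)$. ∎

## 5. INFORMATION INDEPENDENT OF THE RIGHT-HAND SIDE

We return to the unstructured class $F(S_n)$ and allow a preliminary phase. Before $b$ is known, the algorithm evaluates $s$ linear functionals of $A$. Each is chosen deterministically from the values of the previous ones. This is the information (5.3) of [19].

The algorithm then receives $b$ and proceeds as in (2.2), using the $s$ values in any way. For example, it may build a preconditioner from them. Let $k_s$ be the least number of multiplications that then suffices for all $A\in F(S_n)$ and all unit $b$.

For $\varepsilon\le\rho$, Theorem 5.1 of [19] says that $k_s\ge1$ unless $s\ge n(n+1)/2$. We show that, until $s$ is close to this number, almost all $q$ multiplications remain necessary.

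**Theorem 5.1.** *Let $K$ be given by (3.8).*

(i) *If $s\le n(n+1)/2-Kn$, then $q-1\le k_s\le q$.*

(ii) *If $s\ge n(n+1)/2-n$, then $k_s\le1$.*

**Proof.** Run the preliminary phase on the matrix $I$. Let $L\subset S_n$ be the common kernel of the functionals it selects. By induction, every $A\in F(L)$ produces the same functionals and the same values as $I$. The second phase is therefore a single algorithm for $F(L)$. In case (i) we have $\dim L\ge Kn$, and Corollary 3.1 applies.

For (ii), evaluate all entries outside the first row and column. One multiplication supplies the remaining entries. ∎

For fixed $\rho$ and $\varepsilon$ with $q\ge3$, the least number of preliminary functionals that saves two multiplications is thus
$$\frac{n(n+1)}2-n^{1+o(1)}.$$
In contrast, $qn$ functionals that depend on $b$ solve the whole problem.

**Remark 5.1.** The restriction to deterministic functionals is necessary. Let $P$ be the projection on a uniformly random subspace of dimension $w$. In an orthonormal basis adapted to $P$, evaluate all entries of $A$ except the $w(w+1)/2$ entries of the block $PAP$. Choose any consistent $A'\in F(S_n)$ and return $x=A'^{-1}b$.

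With $\alpha=A^{-1}b$ we have $Ax-b=AA'^{-1}(A-A')P\alpha$ and $\mathbb E\|P\alpha\|^2=(w/n)\|\alpha\|^2$. Hence, for each $A$ and $b$,
$$(\mathbb E\|Ax-b\|^2)^{1/2}\le\frac{4\sqrt{w/n}}{(1-\rho)^2}.$$
For fixed $\rho$ and $\varepsilon$, a randomized algorithm can therefore omit a fixed fraction of the coordinates and use no multiplications at all. ∎

## 6. OPEN PROBLEMS

We have located the dimension above which a linear structure cannot save two multiplications, up to the factor $K$. Example 3.2 shows that this factor must be at least of order $q$. We do not know whether it must grow with $n$. In particular, does $\dim L\ge Cqn$ imply $k(L)\ge q/C$ for an absolute constant $C$? Our estimates give no information when $q$ is comparable with $n$.

A gap of one multiplication remains in Corollary 3.1. For fixed $\rho$ and $\varepsilon$, are there spaces of dimension $n^{3/2}$, say, with $k(L)=q-1$ for arbitrarily large $n$?

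Remark 5.1 concerns a random choice of the space. It leaves open whether randomized multiplications can improve on the Chebyshev rate for some fixed $L$ of large dimension.

Finally, we used symmetry in both Lemma 3.1 and Theorem 3.2. It would be interesting to know whether successive approximation plays the role of the Chebyshev algorithm for large linear spaces of nonsymmetric matrices, and what should replace the dimension condition there.
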